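# On the Worst-Case Complexity Exponent of the Alternating Linearization Bundle Method with On-Demand Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized alternating linearization bundle method of Tang, Li, Dong and He minimizes a sum of two convex functions. It accepts a step that achieves a fraction $\kappa\in(0,1)$ of the predicted descent, lets the oracle err by a fraction $\kappa_\epsilon$ of that descent, and multiplies the stepsize by ten when it detects noise. We study the number of oracle calls needed to bring the estimated objective value within $\delta$ of the optimum, in the worst case over all dimensions and admissible models. We assume that a minimizer exists, subgradients are bounded, the first call is exact, $\kappa_\epsilon\le1$, and the stepsize is changed only because of noise. We prove that the exponent of $1/\delta$ equals $1+\sqrt{\kappa_\epsilon}/\kappa$ up to absolute constant factors. Thus the published condition $\kappa_\epsilon<\kappa$ puts no bound on the exponent, whereas $\kappa_\epsilon\le\kappa^2/100$ preserves the classical bound $O(\delta^{-3})$. For small $\kappa_\epsilon$, the lower bound uses the two-cut model. For $\kappa_\epsilon\ge1/19$, the exponent has order $1/\kappa$ even if all cuts are stored, and it is at least $5.5$ for the values $\kappa=0.04$, $\kappa_\epsilon=0.7$ of the published experiments.

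**Keywords:** nonsmooth convex optimization; bundle method; on-demand accuracy; noise attenuation; lower complexity bound

## 1. Introduction

Our subject is the cost of solving

$$F_*:=\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$

where $f$ and $h$ are closed proper convex functions, $f$ is finite on $\operatorname{dom}h$ and known through an inexact oracle, and $h$ has a computable proximal mapping.

Tang, Li, Dong and He [1] solve (1) by combining Kiwiel's alternating linearization bundle method [2] with the on-demand accuracy oracles of de Oliveira and Sagastizábal [3]. If $v_k$ is the predicted descent, a step is accepted when the estimated value falls by $\kappa v_k$, and the asymptotically exact instances tolerate an error of $\kappa_\epsilon v_k$. Detected errors are handled by *noise attenuation* [4], a tenfold increase of the stepsize. Global convergence is proved in [1] for $0<\kappa_\epsilon<\kappa<1$, without a rate.

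Three lines of earlier work bear on the rate that one might expect:

- With an exact oracle, bounded subgradients and a fixed stepsize, the proximal bundle method needs $O(\delta^{-3})$ calls for accuracy $\delta$. This is due to Kiwiel [5] and was refined by Díaz and Grimmer [6] and, for composite problems, by Liao and Zheng [7]. Liang and Monteiro [8] obtain $O(\delta^{-2})$ with a different acceptance test. The extension to inexact oracles is raised as a question in [6].
- Level methods on compact sets can retain their exact-oracle rates under on-demand accuracy [3].
- The convergence theory for noise attenuation in [1,2,4,9] is asymptotic.

In the rates just cited, the descent and accuracy parameters affect only the constants. We show that for the method of [1] they enter the exponent. Let $\alpha(\kappa,\kappa_\epsilon)$ be the dimension-independent worst-case exponent for the estimated objective value (Definition 1). It refers to runs with bounded data, an exact first call, any admissible model, and no stepsize changes other than noise attenuation. We prove

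$$\max\Big\{2,\ \frac{\sqrt{\kappa_\epsilon}}{700\,\kappa}\Big\}\le\alpha(\kappa,\kappa_\epsilon)\le\max\Big\{3,\ 2+\frac{10\sqrt{\kappa_\epsilon}}{\kappa}\Big\}\qquad(0<\kappa<1,\ 0\le\kappa_\epsilon\le1).\tag{2}$$

For example, $\kappa_\epsilon=\kappa/2$ gives an exponent of order $\kappa^{-1/2}$. Hence no single exponent is valid for all parameters admitted in [1].

The cause is a feedback loop. An underestimated value triggers a stepsize increase. The longer steps carry the center away from the minimizer while hardly lowering the objective. Far from the minimizer, convexity permits flatter cuts, and a flatter cut lets the same relative error trigger another increase. Eventually the stepsize is so large that null steps make almost no progress. In our examples all subgradients are exact, and only $O(\log(1/\delta))$ function values are inexact.

We borrow the null-step recursion from [2,5] and the device of revealing one coordinate per call from Nemirovski and Yudin [10]. Specifying a run through inner products is familiar from performance estimation [11]. The new ingredients are the constructions that sustain the feedback and a potential function that limits it.

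Sections 2 and 3 recall the oracle and the method. Section 4 proves the upper bound, Section 5 proves the lower bounds, and Section 6 concludes. Norms are Euclidean. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\kappa_\epsilon$ and may change from line to line.

## 2. Preliminaries

Given $x\in\operatorname{dom}h$, a target $\gamma_x$ and an error bound $\varepsilon_x$, the oracle of [1] returns $f_x$ and $g_x$ such that

$$f_x+\langle g_x,\cdot-x\rangle\le f,\qquad f(x)-f_x\le\varepsilon_x\ \text{ whenever }\ f_x+h(x)\le\gamma_x.\tag{3}$$

The affine function in (3) is called a *cut*. It is *exact* if $f_x=f(x)$.

Let $\hat F_k$ be the estimated objective value at the current center. The instances of [1, Table 1] that we consider use

$$\varepsilon_x=\kappa_\epsilon v_k,\qquad \gamma_x=+\infty\quad\text{or}\quad\gamma_x=\hat F_k-\theta\kappa v_k\quad(0<\theta<1).\tag{4}$$

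The two targets give the asymptotically exact and the partially asymptotically exact oracle. For $\kappa_\epsilon=0$ they give the exact and the partially inexact oracle. All our results hold for both targets. We allow every $\kappa_\epsilon\in[0,1]$, since the experiments in [1] use $\kappa=0.04$ and $\kappa_\epsilon=0.7$.

## 3. The Method and Its Complexity Exponent

We state Algorithm 1 of [1] with an exact first call and with the admissible stepsize update $t_{k+1}=t_k$.

**Algorithm 1**

**Step 0.** Choose $x^1$, $p_h^0\in\partial h(x^1)$ and $t_1>0$, and obtain an exact cut $f_1$ at $x^1$. Put $\hat x^1=x^1$, $\hat F_1=F(x^1)$, $\bar f_0=f_1$, $\bar h_0=h(x^1)+\langle p_h^0,\cdot-x^1\rangle$ and $k=1$.

**Step 1.** Choose a finite convex model with $\max\{\bar f_{k-1},f_k\}\le\check f_k\le f$.

**Step 2.** Let $y^{k+1}$ minimize $\phi_f^k:=\check f_k+\bar h_{k-1}+\frac1{2t_k}\|\cdot-\hat x^k\|^2$. Put
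$$p_f^k=(\hat x^k-y^{k+1})/t_k-p_h^{k-1},\qquad \bar f_k=\check f_k(y^{k+1})+\langle p_f^k,\cdot-y^{k+1}\rangle.$$

**Step 3.** Let $x^{k+1}$ minimize $\phi_h^k:=\bar f_k+h+\frac1{2t_k}\|\cdot-\hat x^k\|^2$. Put
$$p^k=(\hat x^k-x^{k+1})/t_k,\qquad p_h^k=p^k-p_f^k,\qquad \bar h_k=h(x^{k+1})+\langle p_h^k,\cdot-x^{k+1}\rangle.$$

**Step 4.** Put $v_k=\hat F_k-\bar f_k(x^{k+1})-h(x^{k+1})$ and $\epsilon_k=v_k-t_k\|p^k\|^2$. Stop if $\max\{\|p^k\|,\epsilon_k\}=0$.

**Step 5 (noise attenuation).** If $v_k<-\epsilon_k$, replace $t_k$ by $10t_k$ and return to Step 2.

**Step 6.** Obtain a cut $f_{k+1}$ at $x^{k+1}$ satisfying (3) and (4).

**Step 7.** If $f_{k+1}(x^{k+1})+h(x^{k+1})\le\hat F_k-\kappa v_k$, let $\hat x^{k+1}=x^{k+1}$ and let $\hat F_{k+1}$ be the left-hand side (*descent step*). Otherwise keep the center and its estimate (*null step*).

**Step 8.** Put $t_{k+1}=t_k$, increase $k$ by one and return to Step 1.

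**Remark 1.** The function $\bar f_k$ is the *aggregate*, and $\max\{\bar f_{k-1},f_k\}$ is the *two-cut model*. A *cutting-plane model* is the maximum of these two functions and any selection of earlier cuts and aggregates. This includes the model that stores every cut. For such models, each aggregate is a convex combination of cuts. If $h=0$, then $x^{k+1}=y^{k+1}$ is the proximal point of the model.

**Definition 1.** A run is *normalized* if $F$ has a minimizer $x_*$, the initial stepsize is $1$, and $x^1-x_*$, $p_h^0$, all $\nabla f_k$ and all $p_f^k$ have norm at most $1$. Let $N(\delta)$ be the supremum, over normalized runs in all dimensions, of the number of calls made in Step 6 while $\hat F_k>F_*+\delta$. Put

$$\alpha(\kappa,\kappa_\epsilon):=\limsup_{\delta\downarrow0}\frac{\ln N(\delta)}{\ln(1/\delta)}.$$

**Remark 2.** (i) Replacing $F$ by $aF(\cdot/\omega)$ maps runs to runs. It multiplies distances by $\omega$, slopes by $a/\omega$ and stepsizes by $\omega^2/a$. Taking $a=\omega^2t_1$ with $\omega$ small shows that other fixed bounds on the data give the same exponent.

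(ii) We use the estimate $\hat F_k$ because a final center is guaranteed in [1, Theorem 1] to be optimal only up to its error bound. If $\kappa_\epsilon\le\kappa$, every center accepted after $\hat F_k\le F_*+\delta$ is truly $\delta$-optimal, by (3) and Step 7. Our lower bounds also hold for the true values at all queried points.

The next lemma collects facts from [1,2]. Write $\bar F_k:=\bar f_k+\bar h_k$ and

$$w_k:=\epsilon_k+\tfrac12t_k\|p^k\|^2=\tfrac12(v_k+\epsilon_k).$$

Step 5 increases the stepsize exactly when $w_k<0$.

**Lemma 1.** *Every pass through Steps 2–4 satisfies*

$$\bar F_k=\hat F_k-\epsilon_k+\langle p^k,\cdot-\hat x^k\rangle\le F,\qquad \hat F_k-w_k=\min\phi_h^k\ge\min\phi_f^k.\tag{5}$$

**Proof.** The optimality conditions give $p_f^k\in\partial\check f_k(y^{k+1})$ and $p_h^k\in\partial h(x^{k+1})$, so $\bar F_k\le F$. Both identities follow from Step 4. Replacing $\check f_k$ by $\bar f_k$ does not change the minimum of $\phi_f^k$, and $\bar h_{k-1}\le h$. This gives the last inequality. □

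## 4. Upper Complexity Bound

Fix a normalized run and put

$$A:=\max\{1,\ 10\sqrt{\kappa_\epsilon}/\kappa\}.$$

We consider only centers whose *gap* $\hat F_k-F_*$ is positive. Denote them by $z_0,z_1,\dots$ and their gaps by $\Delta_0,\Delta_1,\dots$, and let $d_l=\|z_l-x_*\|$. Let $\hat v_l$ be the predicted descent of the descent step leaving $z_l$, if there is one. Since $f_1+\bar h_0\le F$, we have $\Delta_0\le2$.

We first limit the feedback between stepsize and distance.

**Lemma 2.** *The method neither stops nor loops forever between Steps 2 and 5 at $z_l$. Every stepsize $t$ used at $z_l$ satisfies*

$$t\le C\Delta_l^{-1-A},\qquad d_l^2\le Ct^{A/(1+A)}.\tag{6}$$

**Proof.** Evaluating (5) at $x_*$ shows that every pass at $z_l$ satisfies

$$\Delta_l\le\epsilon_k+\langle p^k,z_l-x_*\rangle.\tag{7}$$

This excludes termination. Let $\tau_l$ be the supremum of the stepsizes used at $z_l$. The first call is exact, so $\epsilon_k\ge0$ at $z_0$ and $\tau_0=1$.

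A descent step reaches the target in (4). By (3) and (5), every pass at $z_{l+1}$ therefore has $-\epsilon_k\le\kappa_\epsilon\hat v_l$. If Step 5 rejects the stepsize $t$ there, then $t\|p^k\|^2<-2\epsilon_k\le2\kappa_\epsilon\hat v_l$, and (7) gives $\Delta_{l+1}\le\|p^k\|d_{l+1}$. Hence

$$\tau_{l+1}\le\max\big\{\tau_l,\ 20\kappa_\epsilon\hat v_l\,d_{l+1}^2/\Delta_{l+1}^2\big\},\tag{8}$$

which excludes an infinite loop. Expanding $\|z_l-\tau_lp^k-x_*\|^2$ at the descent step and using (7), we also get

$$d_{l+1}^2\le d_l^2+2\tau_l\hat v_l,\qquad \kappa\hat v_l\le\Delta_l-\Delta_{l+1}.\tag{9}$$

Define

$$\Psi_l:=\max\Big\{d_l^2,\ \frac{2\tau_l\Delta_l}{\kappa A}\Big\},\qquad \rho:=1-\frac{\Delta_{l+1}}{\Delta_l},\qquad s:=A\rho.$$

By (9), $d_{l+1}^2\le(1+s)\Psi_l\le(1-\rho)^{-A}\Psi_l$. If $\tau_{l+1}=\tau_l$, the second entry of $\Psi_{l+1}$ is at most $\Psi_l$. Otherwise (8) and $\kappa_\epsilon/\kappa^2\le A^2/100$ give

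$$\frac{2\tau_{l+1}\Delta_{l+1}}{\kappa A}\le\frac{0.4\,s(1+s)}{1-\rho}\,\Psi_l\le(1-\rho)^{-A}\Psi_l.$$

For the last inequality, note that $(1-\rho)^{1-A}\ge e^{s-1}$. Moreover, $s(1+s)e^{1-s}$ is largest at $s=(1+\sqrt5)/2$, where it is less than $2.3$.

Thus $\Psi_l\Delta_l^A$ is nonincreasing, which proves the first bound in (6). For the second, use $t\ge1$ and $t\ge\tau_i$ for $i<l$ in (9):

$$d_l^2\le1+\frac2\kappa\sum_{i<l}\tau_i(\Delta_i-\Delta_{i+1})\le1+\frac2\kappa\int_0^\infty\min\{t,Cu^{-1-A}\}\,du\le Ct^{A/(1+A)}.\qquad\square$$

From now on, quantities with index $k$ refer to the last pass of iteration $k$. In particular, $0\le w_k\le v_k$ and $t_k\|p^k\|^2\le2v_k$. A *block* is a maximal sequence of consecutive iterations with the same center and the same stepsize.

**Lemma 3.** *In a block with gap $\Delta>0$ and stepsize $t$, we have $v_k\ge\underline v:=c\,t^{1/(1+A)}\Delta^2$. The block has at most $Ct/\underline v$ iterations.*

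**Proof.** Let $d$ be the distance from the center to $x_*$. By (7), $\Delta\le v_k+d\sqrt{2v_k/t}$, so

$$v_k\ge\min\{\Delta/2,\ t\Delta^2/(8d^2)\}.$$

The first claim now follows from (6).

Next we bound $v_k/t_k$. Put $B=2/\kappa$. Descent steps between centers with positive gaps have $v_k\le B$, and consequently $\epsilon_k\ge-B$ at these centers. Let $R_k=(w_k+B)/t_k$. By (5), $w_1\le2$, so $R_1\le3B$. Also, (5) and $\check f_{k+1}\ge\bar f_k$ give

$$w_{k+1}\le\hat F_{k+1}-\bar F_k(\hat x^{k+1})+\tfrac12t_{k+1}\|p^k\|^2.$$

After a null step, this yields $R_{k+1}\le(\epsilon_k+B)/t_{k+1}+\frac12\|p^k\|^2\le R_k$. After a descent step, it yields $R_{k+1}\le2v_k+B\le3B$. Hence $v_k=2w_k-\epsilon_k\le12t_k/\kappa$ throughout.

Now let $k$ and $k+1$ belong to the block. For $\mu\in[0,1]$,

$$\phi_f^{k+1}\ge\hat F_k-w_k+\tfrac1{2t}\|\cdot-x^{k+1}\|^2+\mu(f_{k+1}-\bar f_k).$$

The affine function $f_{k+1}-\bar f_k$ has slope at most $2$. It exceeds $(1-\kappa)v_k$ at $x^{k+1}$, because step $k$ is null. Therefore

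$$w_{k+1}\le w_k-\mu(1-\kappa)v_k+2\mu^2t.$$

The choice $\mu=\kappa(1-\kappa)v_k/(12t)\le1$ gives $w_{k+1}\le w_k-cv_k^2/t$. Since $w_k+\underline v\le2v_k$, the number $1/(w_k+\underline v)$ grows by at least $c/t$ per iteration. It never exceeds $1/\underline v$. As $t/\underline v$ is bounded away from zero, the second claim follows. □

Summing over blocks gives the main result of this section.

**Theorem 1.** *For $\kappa\in(0,1)$, $\kappa_\epsilon\in[0,1]$ and $\delta\in(0,1)$,*

$$N(\delta)\le C\,\delta^{-\max\{3,\ 2+10\sqrt{\kappa_\epsilon}/\kappa\}}.$$

*In particular, $N(\delta)=O(\delta^{-3})$ if $\kappa_\epsilon\le\kappa^2/100$.*

**Proof.** Suppose a block ends with a descent step from $z_l$ to $z_{l+1}$, where $\Delta_{l+1}>\delta$. Then $\Delta_l-\Delta_{l+1}\ge\kappa\underline v$. By Lemma 3, (6) and $A\ge1$, its length is at most

$$Ct\,\underline v^{-2}(\Delta_l-\Delta_{l+1})\le C\Delta_l^{-3-A}(\Delta_l-\Delta_{l+1}).$$

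These lengths sum to at most $C\int_\delta^\infty u^{-3-A}du\le C\delta^{-2-A}$.

Every other block with gap above $\delta$ is either the last such block or is followed by a stepsize increase. The stepsizes of these blocks are therefore distinct powers of ten, each at most $C\delta^{-1-A}$. Their lengths are at most $Ct^{A/(1+A)}\delta^{-2}$, and this geometric sum is at most $C\delta^{-2-A}$. □

## 5. Lower Complexity Bounds

Throughout this section $h=0$. We first list conditions under which prescribed centers $z_i$, estimates $E_i$ and aggregates $L_i$ arise from an actual run.

**Definition 2.** Let $m\ge2$ be an integer, $q\in(0,1)$ and $\tau_i=10^{\lfloor i/m\rfloor}$. Call $i$ *noisy* if $m$ divides $i$. A *schedule with ratio $q$* consists of points $z_i\ne z_{i+1}$ in a Hilbert space, numbers $E_i>0$, and affine functions $L_i$ with gradients $(z_i-z_{i+1})/\tau_i$, for $i\ge0$. With $\hat v_i:=E_i-L_i(z_{i+1})$, they must satisfy the following conditions.

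- **(S1)** If $i=rm$ is noisy and $\eta_i:=\|z_i-z_{i+1}\|^2/(10\tau_i)$, then $E_i=L_i(z_i)-\eta_i$ and $(E_i,\eta_i)=q^r(E_0,\eta_0)$. We put $\ell_i:=L_i$ and $z_i':=0.9z_i+0.1z_{i+1}$.
- **(S2)** If $i$ is not noisy, then $L_i(z_{i+1})=L_{i-1}(z_{i+1})$ and $L_{i-1}(z_i)<L_i(z_i)\le E_i$. We put $\ell_i:=L_{i-1}+\Theta_i(L_i-L_{i-1})$, where $\Theta_i\ge1$ is determined by $\ell_i(z_i)=E_i$.
- **(S3)** The gradients of the $\ell_j$ are bounded, $\ell_j(0)\le0$, and $\ell_j(z_i)\le E_i$ for $i\ne j$.
- **(S4)** $E_{i+1}\le E_i-\kappa\hat v_i$ for all $i$.
- **(S5)** If $i>0$ is noisy, then $\eta_i\le\kappa_\epsilon\hat v_{i-1}$ and $L_{i-1}(z_i')\le E_i-\eta_i$.

The schedule is *robust* if, in addition, $\ell_j(z_{i+1})\le L_i(z_{i+1})$ for $j\le i$, and $\ell_j(z_i')\le E_i-2\eta_i$ for noisy $i$ and $j<i$.

By (S1) and (S2), every $\hat v_i$ is positive, so the $E_i$ decrease.

**Lemma 4.** *Suppose a schedule with ratio $q$ exists. Then, as $\delta\downarrow0$, there are normalized runs with the two-cut model that make*

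$$\Omega\big(\delta^{-1-\ln10/\ln(1/q)}\big)$$

*calls while all returned values exceed $F_*+\delta$. In these runs $f$ is polyhedral, all returned slopes are true subgradients, and only $O(\log(1/\delta))$ values are inexact. If the schedule is robust, the same holds for every choice of cutting-plane models.*

**Proof.** Fix a large noisy index $J=rm$ and let $K=\lfloor\tau_{J-1}/\eta_J\rfloor$. On $\operatorname{span}\{z_0,\dots,z_{J+1}\}\times\mathbb R^K$ define

$$f(x,\xi):=\max\{0,\ \ell_0(x),\dots,\ell_J(x),\ \ell_J(x)+\xi_1,\dots,\ell_J(x)+\xi_K\}.$$

We identify $x$ with $(x,0)$. By (S3), $F_*=f(0)=0$ and $f(z_i)=\ell_i(z_i)$ for $i\le J$. For noisy $i\le J$, we have $\ell_i(z_i')=E_i$. Since $i+1$ is not noisy, we also have $\ell_j(z_i')\le0.9E_i+0.1E_{i+1}\le E_i$ for $j\ne i$. Thus $f(z_i')=E_i$.

At $z_i$, the oracle returns $\ell_i-\eta_i$ if $i>0$ is noisy, and the exact cut $\ell_i$ otherwise. Start at $z_0$ with stepsize $1$. We show by induction that each $z_i$, $1\le i\le J$, becomes the center with estimate $E_i$, aggregate $L_{i-1}$ and stepsize $\tau_{i-1}$. The errors are then admissible by (S5). No pass below has $p^k=0$, so the method does not stop.

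*The first step.* The initial estimate is $E_0+\eta_0$, the trial point is $z_1$, and the predicted descent is $\hat v_0+\eta_0$. By (S4), this is a descent step.

*A center $z_i$ with $i$ not noisy.* The model is $\max\{L_{i-1},\ell_i\}$. Its two pieces agree at $z_{i+1}$, and $L_i$ is a convex combination of them. Hence the trial point is $z_{i+1}$ and the aggregate is $L_i$. Since $\epsilon_k=E_i-L_i(z_i)\ge0$, the stepsize is kept. By (S4), the step is accepted.

*A center $z_i$ with $i$ noisy and $0<i<J$.* The stepsize is $\tau_i/10$. The proximal point of $\ell_i-\eta_i$ is $z_i'$, where this cut dominates $L_{i-1}$ by (S5). So the trial point is $z_i'$, the aggregate is $\ell_i-\eta_i$, and $(v_k,\epsilon_k)=(\eta_i,0)$. The oracle returns the exact cut $\ell_i$, with value $E_i$, and the step is null.

The next model is $\ell_i$. It gives $(v_k,\epsilon_k)=(0,-\eta_i)$, so Step 5 raises the stepsize to $\tau_i$. The new trial point is $z_{i+1}$, with $v_k=\hat v_i=9\eta_i\ge-\epsilon_k$. By (S4), it is accepted.

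For a robust schedule, earlier cuts and aggregates do not exceed the two-cut model at any of these trial points. Adding them to the model therefore changes nothing.

*The center $z_J$.* Write $E=E_J$, $\eta=\eta_J$ and $t=\tau_{J-1}$. As above, the first trial point is $z_J'$, with aggregate $\ell_J-\eta$ and $w_k=\eta/2$. From this call on, the oracle returns $\ell_J+\xi_1,\ell_J+\xi_2,\dots,\ell_J+\xi_K$ in turn. We verify inductively that these are exact cuts and give null steps.

Call an affine function *new* if it is a convex combination of $\ell_J-\eta$ and the cuts $\ell_J+\xi_j$ returned so far. Solve the subproblem using only the new pieces of the model. The aggregate has the form $\ell_J(x)-a+\langle g,\xi\rangle$, where $a\ge0$ and $g\ge0$ is supported on the coordinates already returned. The trial point is $(z_J',-tg)$, and

$$w_k=a+\tfrac12t\|g\|^2-\tfrac12\eta,\qquad v_k=a+t\|g\|^2.$$

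The previous aggregate is among the new pieces, so $w_k$ does not increase. Hence $w_k\le\eta/2$ and $v_k\le2\eta$. In the two-cut model all pieces are new. In the robust case, the remaining pieces are at most $E-2\eta\le E-v_k$ at the trial point and do not affect the solution.

Every new piece equals $E-\eta$ at $(z_J',-\eta,\dots,-\eta)$. Evaluating the subproblem there gives

$$E-w_k\le E-\tfrac12\eta+\frac{K\eta^2}{2t}\le E.$$

So $w_k\ge0$, the stepsize is kept, and $v_k>0$. At the trial point, $\xi\le0$ and the next coordinate is zero. The next cut is therefore exact and has value $E$, which gives a null step.

We obtain $K=\lfloor(10/q)^r/(10\eta_0)\rfloor$ null steps with gap $q^rE_0$. By (S3) and Remark 2(i), a scaling $f\mapsto\omega^2f(\cdot/\omega)$ with $\omega$ independent of $r$ normalizes the run. Taking the largest $r$ with $\omega^2q^rE_0>\delta$ proves the bound. Exactly $r$ values were inexact. □

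Our first schedule shows that storing more cuts does not remove the feedback.

**Theorem 2.** *Let $h=0$, and let the cutting-plane models be chosen by any rule. There are normalized runs that make $\Omega(\delta^{-\beta})$ calls while all returned values exceed $F_*+\delta$, where*

*(i) $\beta=1+0.14/\kappa$, if $\kappa\le1/6$ and $\kappa_\epsilon\ge1/19$;*

*(ii) $\beta=5.5$, if $\kappa=0.04$ and $\kappa_\epsilon\ge1/19$;*

*(iii) $\beta=4.3$, if $\kappa=0.04$ and $\kappa_\epsilon\ge0.0392$.*

**Proof.** We construct a robust schedule with $m=4$. Put $T_0=4/9$ and $T_{i+1}=T_i+\tau_i$, so that $T_{i+4}=10T_i$. For $q\in(0,1)$, let $a=q(4+5q)/3$ and

$$\lambda_0=9+5q,\qquad \lambda_i=5q+(i-1)a\quad(1\le i\le4),\qquad \lambda_{i+4}=q\lambda_i.$$

The two definitions of $\lambda_4$ agree. We have $\lambda_1<\lambda_0$, and

$$\lambda_i-aT_i=5q-13a/9>0\qquad(1\le i\le3).\tag{10}$$

Hence $T_i/\lambda_i$ is strictly increasing. Choose mutually orthogonal vectors $u_j$ with $\sum_{j\le i}\|u_j\|^2=T_i/\lambda_i$, and put $z_i=\lambda_i\sum_{j\le i}u_j$. Then $\langle z_j,z_i\rangle=T_j\lambda_i$ for $j\le i$.

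Let $L_j=\langle z_j-z_{j+1},\cdot\rangle/\tau_j$ and $\nu_j=(\lambda_j-\lambda_{j+1})/\tau_j$. We obtain

$$L_j(z_i)=\begin{cases}\nu_jT_i,&i\le j,\\-\lambda_i,&i>j,\end{cases}\qquad \nu_0=9,\quad\nu_1=\nu_2=\nu_3=-a,\quad\nu_{j+4}=\frac q{10}\nu_j.\tag{11}$$

In particular, $L_0(z_0)=4$ and $\eta_0=0.4+0.5q$. Define

$$E_0=3.6-0.5q,\qquad E_{i+1}=E_i-\kappa(E_i+\lambda_{i+1})\quad(i=0,1,2),\qquad E_{i+4}=qE_i.$$

Note that $\hat v_i=E_i+\lambda_{i+1}$. We claim that these data form a robust schedule whenever

$$E_3-\kappa\hat v_3\ge qE_0\qquad\text{and}\qquad q\eta_0\le\kappa_\epsilon\hat v_3.\tag{12}$$

The first inequality gives (S4) and the positivity of all $E_i$. Condition (S1) holds by construction, and (S2) follows from (10) and (11).

For (S3), the $\ell_j$ are linear. Their gradients are bounded because the $\Theta_j$ are periodic and $\|\nabla L_j\|^2=(L_j(z_j)-L_j(z_{j+1}))/\tau_j$ is bounded. For all $j<i$, (11) gives $\ell_j(z_i)=-\lambda_i$. If $i<j$ and $j$ is not noisy, then $\nu_j\le\nu_{j-1}$ gives $\ell_j(z_i)\le L_j(z_i)<0$. If $i<j=4r$, then

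$$\ell_j(z_i)=4q^rT_i/T_j\le4q^r\cdot\tfrac{31}{40}\le E_j\le E_i.$$

Finally, for noisy $i$ and $j<i$, both $\ell_j$ and $L_j$ are negative at $z_i'$, while $E_i>2\eta_i$. Together with (11) and (12), this proves (S5) and robustness.

It remains to choose $q$. The first inequality of (12) implies

$$\hat v_3\ge q(E_0+\lambda_0)=q(12.6+4.5q)\ge19q\eta_0,$$

so it implies the second when $\kappa_\epsilon\ge1/19$.

(i) Since $E_i\le E_0$ and $E_0\ge3.1$,

$$\hat v_0+\dots+\hat v_3\le4E_0+2q(14+5q)\le(4+12.3q)E_0.$$

Thus (12) holds for $q=(1-4\kappa)/(1+12.3\kappa)$. The derivative of $\ln(1/q)$ in $\kappa$ is $16.3/((1-4\kappa)(1+12.3\kappa))$, which is at most $16.3$ on $[0,1/6]$. Hence $\ln10/\ln(1/q)\ge0.14/\kappa$.

(ii) Take $q=0.6$. Then $E_0=3.3$, $E_3=2.4080\ldots$ and $\lambda_4=7.2$, so $E_3-\kappa\hat v_3>2.02>qE_0$. Also $\ln10/\ln(1/q)>4.5$.

(iii) Take $q=0.5$. Then $E_0=3.35$, $E_3=2.5474\ldots$, $\hat v_3=8.2974\ldots$ and $q\eta_0=0.325$, so (12) holds. Also $\ln10/\ln2>3.3$.

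Lemma 4 completes the proof. □

**Remark 3.** Part (iii) includes parameters with $\kappa_\epsilon<\kappa$. Part (ii) includes the pair $(0.04,0.7)$ from the experiments in [1]. The errors in our runs are at most $\omega^2\eta_0$. Choosing $\omega$ small therefore also meets a fixed cap on the error bound, such as the safeguard used in those experiments.

For small $\kappa_\epsilon$, the predicted descent just after an attenuation is too small to permit the next error. Our second schedule rebuilds it geometrically, by a factor of order $1/\kappa_\epsilon$ in each period.

**Theorem 3.** *Let $\sigma:=\min\{\sqrt{\kappa_\epsilon},1/20\}$ and suppose that $\sigma\ge300\kappa$. There are normalized runs with $h=0$ and the two-cut model that make $\Omega(\delta^{-1-\sigma/(60\kappa)})$ calls while all returned values exceed $F_*+\delta$.*

**Proof.** Put $q=1-100\kappa/\sigma\in[2/3,1)$. Since $\ln(1/q)\le1.22(1-q)$, we have $\ln10/\ln(1/q)\ge\sigma/(60\kappa)$. By Lemma 4, it suffices to construct a schedule with ratio $q$.

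*(a) The points of the first period.* Let $m$ be the least integer with $1.1^{1-m}\le\sigma$, and put $\sigma_i=1.1^{i+1-m}$ for $0\le i<m$. Then $\sigma/1.1<\sigma_0\le\sigma$ and $\sigma_{m-1}=1$. Take orthonormal vectors $u,u',u'',e_0,\dots,e_m$. Let

$$s_i=\sigma_i\big(u+\sqrt3\,e_i+\sqrt3\,e_{i+1}\big)\qquad(0\le i<m),$$

except that $\sqrt{13}\,\sigma_0u''$ is added to $s_0$. Thus $\langle s_i,s_j\rangle/(\sigma_i\sigma_j)$ equals $7$, $4$ or $1$ according as $|i-j|$ is $0$, $1$ or larger, with the exception $\|s_0\|^2=20\sigma_0^2$. Summing geometric series gives

$$\Sigma:=\sum_i\sigma_i=11-10\sigma_0\in[10.5,11],\qquad Q:=\Big\|\sum_is_i\Big\|^2=\Sigma^2+66-47\sigma_0^2.$$

Put $b=Q/((1+10q)\Sigma)$, so that $1.49\le b\le3$. Define

$$z_0=bu+\sqrt{b\Sigma-b^2}\,u',\qquad z_{i+1}=z_i-s_i\quad(0\le i<m).$$

Since $\|z_0\|^2=b\Sigma$ and $\langle s_i,z_0\rangle=b\sigma_i$, we have

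$$0\le\langle z_i,z_0\rangle\le\|z_0\|^2,\qquad \langle z_m,z_0\rangle=0,\qquad \|z_m\|^2=10q\|z_0\|^2.\tag{13}$$

Moreover, $\langle s_i,z_m\rangle\le\sigma_i(b-\Sigma-6)\le-13\sigma_i$ and $\|z_m\|^2\le110b$. Hence

$$0\le\frac{\langle z_i,z_m\rangle}{\|z_m\|^2}\le1-\frac{13}{110b}\le1-\frac{2\sigma_0}b\qquad(0\le i<m).\tag{14}$$

*(b) Aggregates and estimates.* Define

$$L_0=\langle s_0,\cdot\rangle,\qquad L_j=L_{j-1}+D_j,\qquad D_j:=\langle s_j-s_{j-1},\cdot-z_{j+1}\rangle\quad(1\le j<m).$$

Condition (S1) prescribes $\eta_0=2\sigma_0^2$ and $E_0=\sigma_0(b-2\sigma_0)\in[1.39\sigma_0,3\sigma_0]$. The number $\rho:=(1-q)E_0$ therefore satisfies $121\kappa\le\rho\le\sigma_0$. Put

$$E_i=E_0-\rho\sigma_{i-1}^2\qquad(1\le i\le m),$$

so that $E_m=qE_0$.

The numbers $V_j:=E_0-L_j(z_{j+1})$ satisfy $V_0=18\sigma_0^2$ and $V_j=V_{j-1}+4.4\sigma_{j-1}^2$. By induction,

$$18\sigma_j^2\le V_j\le21\sigma_j^2.\tag{15}$$

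Consequently

$$E_j-E_{j+1}\ge\tfrac{21}{121}\rho\sigma_j^2\ge\kappa V_j\ge\kappa\hat v_j,\qquad q\eta_0\le2\kappa_\epsilon\le\kappa_\epsilon(18-\rho)\le\kappa_\epsilon\hat v_{m-1}.\tag{16}$$

*(c) The cuts of the first period.* Fix $1\le j<m$ and write $\pi_i=\langle s_j-s_{j-1},s_i\rangle/\sigma_{j-1}^2$. Then:

- $\pi_i>0$ for $i>j$, and $\pi_j=4.07$;
- $\pi_{j-1}=-2.6$ if $j\ge2$, and $\pi_0=-15.6$ if $j=1$;
- $\pi_{j-2}=-29/11$ if $j\ge2$;
- the $\pi_i$ with $i\le j-3$ are positive and sum to at most $10/11$.

For $i\le j$, we have $D_j(z_i)=\sigma_{j-1}^2(\pi_i+\dots+\pi_j)$. For $i>j$, we have $D_j(z_i)=-\sigma_{j-1}^2(\pi_{j+1}+\dots+\pi_{i-1})$. Since also $D_j(0)=D_j(z_0)-b(\sigma_j-\sigma_{j-1})$, it follows that

$$D_j(z_i)\le0\quad(i\ne j-1,j),\qquad D_1(z_0)=-11.53\sigma_0^2,\qquad D_j(0)<0.\tag{17}$$

By (15), $\Theta_j=(V_{j-1}-\rho\sigma_{j-1}^2)/(4.07\sigma_{j-1}^2)>4$, so (S2) holds. For $j\ge2$, this also gives

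$$\ell_j(z_{j-1})=E_j+(7-2.6\,\Theta_j)\sigma_{j-1}^2\le E_{j-1}.\tag{18}$$

We claim that each function $G\in\{L_j,\ell_j:0\le j<m\}$ satisfies

$$G(0)\le0,\qquad G(z_m)\le0,\qquad G(z_i)\le E_i\quad(0\le i<m),\tag{19}$$

with the single exception $\ell_0(z_0)=L_0(z_0)=b\sigma_0$.

For $j=0$, we have $L_0(0)=0$ and $L_0(z_m)<0$. For $1\le i<m$, we have $L_0(z_i)\le E_0-\sigma_0\sigma_{i-1}\le E_i$, because $\rho\le\sigma_0$. For $j=1$ at the point $z_0$, (17) gives $\ell_1(z_0)\le L_1(z_0)=E_0-9.53\sigma_0^2$.

In every remaining case, $L_{j-1}$ obeys the required bound at the point in question, by induction. So does $\ell_j$: use $\ell_j(z_j)=E_j$ at $z_j$, use (18) at $z_{j-1}$, and use $\ell_j\le L_{j-1}$, from (17), at the other points. Since $L_j$ is a convex combination of $L_{j-1}$ and $\ell_j$, (19) follows.

*(d) Repetition.* Let $H$ be the span of the orthonormal vectors above. Choose linear isometries $U_0,U_1,\dots$ from $H$ into a Hilbert space containing $H$. Let $U_0$ be the inclusion. Require that $\sqrt{10q}\,U_{r+1}z_0=U_rz_m$ and that $U_{r+1}$ map $z_0^\perp$ into the orthogonal complement of all earlier ranges. This is possible by (13). For $0\le i<m$, put

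$$z_{rm+i}=(10q)^{r/2}U_rz_i,\qquad E_{rm+i}=q^rE_i,\qquad L_{rm+i}=q^rL_i\big((10q)^{-r/2}U_r^*\,\cdot\big).$$

These functions have the required gradients, and the gradients of the $\ell_j$ are bounded. Conditions (S1), (S2), (S4) and the first half of (S5) follow by scaling from the first period and (16). Within one period, (S3) follows from (19).

The functions of period $r$ depend only on the projection onto the range of $U_r$. Because $z_m\perp z_0$, the ranges of nonadjacent periods are orthogonal.

By (13), points of later periods project into the segment $[0,z_{(r+1)m}]$. All functions of period $r$ are nonpositive there, by (19). As $E_0\ge\eta_0$, this also proves the second half of (S5).

By (14), points of earlier periods project to $a\,z_{rm}$ with $0\le a\le1-2\sigma_0/b$. There, each $\ell_j$ of period $r$ is at most $a\,q^rb\sigma_0\le E_{rm}$, which is below every earlier estimate. This completes (S3). □

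Combining the three theorems determines the order of the exponent.

**Corollary 1.** *Inequality (2) holds. Thus $\alpha(\kappa,\kappa_\epsilon)=\Theta(1+\sqrt{\kappa_\epsilon}/\kappa)$, uniformly for $\kappa\in(0,1)$ and $\kappa_\epsilon\in[0,1]$.*

**Proof.** The upper bound is Theorem 1.

The bound $\alpha\ge2$ follows from the classical example [10]. Take $h=0$, $f(x)=\max\{-n^{-1/2},x_1,\dots,x_n\}$, $x^1=0$ and the two-cut model, and answer call $k\le n$ with the cut $x\mapsto x_k$. The $k$th queried point is nonpositive and has $k$th coordinate zero. So these cuts are exact, and the gap remains $n^{-1/2}$ for $n$ calls.

If $\kappa_\epsilon\ge1/19$, use Theorem 2(i) when $\kappa\le1/6$ and $\alpha\ge2$ otherwise. If $\kappa_\epsilon<1/19$, then $\sigma\ge\sqrt{\kappa_\epsilon}/4.6$. In this case $\alpha\ge\sigma/(150\kappa)$, by Theorem 3 when $\sigma\ge300\kappa$ and by $\alpha\ge2$ otherwise. □

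## 6. Conclusions

When only noise attenuation changes the stepsize, the convergence of the estimated values in [1] can be strengthened to a polynomial bound for runs with bounded data and an exact first call. The degree of that bound necessarily has order $1+\sqrt{\kappa_\epsilon}/\kappa$. It stays bounded over a family of parameters exactly when $\kappa_\epsilon=O(\kappa^2)$.

Some questions remain. The constants in (2) are far apart, and Theorem 3 applies only to very small $\kappa$; practical values are covered by Theorem 2. We have not determined the order of the exponent when all cuts are stored and $\kappa_\epsilon$ is small. The dimension of our examples grows as $\delta\downarrow0$, and we have not analyzed rules that reduce the stepsize at null steps.
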